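# Asymptotically Optimal Single-Coflow Scheduling in Not-All-Stop Hybrid Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid data center fabric pairs a fast optical circuit switch, which needs time $\delta$ to set up a circuit, with a slower packet switch. We study how quickly it can deliver one coflow, without relaying, in the *not-all-stop* model, where a setup blocks only its own two ports. When setup and transmission times are comparable, the best known guarantee is a factor of 2, even with no packet switch. We prove that a per-port lower bound $B$ is asymptotically exact. For $B\ge\delta$ and $N$ ports per side, a randomized polynomial-time algorithm finishes by time $B+O(\delta^{1/3}B^{2/3}+\sqrt{\delta B\log 2N})$, and also by time $B+\tilde O(\delta^{1/6}B^{5/6})$ whatever the value of $N$. For a pure circuit switch this gives a ratio below 2, by a small absolute constant, on all inputs. An additive term $\Omega(\sqrt{\delta B})$ is sometimes necessary. The method also schedules non-preemptive open shops asymptotically optimally when the longest operation is $o(1/\log 2N)$ times the load.

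## I. Introduction

A *coflow* is a set of flows that is useful to an application only when all of them have arrived [1]. In a hybrid fabric, each flow may use an optical circuit switch (OCS), an electrical packet switch (EPS), or both. To minimize the coflow completion time (CCT), a scheduler must divide the traffic between the two switches and decide when to set up each circuit. Schedulers are usually judged against a lower bound that counts the work at the busiest port. This paper asks whether such a bound can be reached.

Much of the literature uses the *all-stop* model, in which every reconfiguration halts the whole OCS. Solstice [2] is a heuristic for this model, and Reco-Sin [3] is a 2-approximation for the OCS alone. Wang, Shen and Tian [4], whose paper is our starting point, give an $O(\tau)$-approximation for the hybrid switch, where $\tau$ is the largest number of flows at a port. Under all-stop reconfiguration, the optimum can be almost twice the work of the busiest port (Section V-C).

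We therefore take the other model discussed in [4], the *not-all-stop* model. Here the greedy scheduler Sunflow [5] is within a factor of 2 of the port bound for a pure OCS. BFF [6] is a heuristic for a hybrid variant. Recent work treats several switches [7]–[9], and [7] still uses Sunflow's bound on each switch. Two classical methods do better in extreme cases. Let $\rho$ be the largest transmission time at a port. Birkhoff–von Neumann decomposition takes time at most $\rho+N^2\delta$, and rounding the flows to equal slots, as in [3], [10], takes at most $(\sqrt\rho+\sqrt{\tau\delta})^2$. When $\rho=\tau\delta$, neither improves on the factor of 2.

The same obstacle appears in non-preemptive open shop scheduling [11], where jobs and machines play the role of ports. That problem has an approximation scheme for a fixed number $M$ of machines [12], and the load bound is exact once the largest machine load exceeds a constant times $M\log M$ times the longest operation [13]. In general, a ratio below $5/4$ is NP-hard [14].

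Our contributions concern a single coflow with direct routing and an EPS that is no faster than the OCS.

- We give a linear program with two constraints per port whose value $B$ determines the optimal CCT up to a factor $1+o(1)$ as $B/\delta\to\infty$. The convergence is uniform in $N$, $\tau$ and the link rates, and a schedule attaining it is found in expected polynomial time (Theorem 3). For a pure OCS we also obtain a ratio $2-c$ on every input, for a very small constant $c>0$. To our knowledge, both results are new.
- We show that an open shop with at most $N$ jobs and $N$ machines, load $L$ and longest operation $p_{\max}$ has a non-preemptive schedule of length $L+O(L^{2/3}p_{\max}^{1/3}+\sqrt{Lp_{\max}\log 2N})$ (Theorem 1).
- We prove square-root lower bounds on the additive term, for coflows and for open shops with parallel operations (Theorem 5). For non-preemptive operations of power-of-two lengths, with $N$ polynomial in $L/p_{\max}$, we prove a matching upper bound (Theorem 4). For general lengths, a gap remains between the exponents $1/2$ and $2/3$.

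Our schedules are short samples of a stationary loss network [15], whose rates are tuned as in adaptive CSMA [16]. Removing weighted random matchings under the local lemma is Kahn's approach to edge coloring [17], made algorithmic by Iliopoulos and Sinclair [18]. In those works on coloring, all edges have the same length. The main new step is Lemma 3, which handles arbitrary lengths and does not require the network to mix.

Section II sets up the problem, Section III gives the algorithm, and Section IV analyzes it. Section V constructs hard instances, and Section VI concludes.

## II. Model and Problem Formulation

### A. System Model

*Network.* There are $N$ ingress ports and $N$ egress ports, each attached to both switches. Data goes directly from its ingress to its egress.

*Optical circuit switch.* A circuit occupies one ingress and one egress. It spends time $\delta$ in setup and then transmits at rate $r_c$ until it is released. A port belongs to at most one circuit at a time, and a setup does not affect other ports. A flow may use several circuits in succession, paying $\delta$ for each.

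*Electrical packet switch.* The EPS has rate $r_p$, with $0\le r_p\le r_c$. It can deliver a traffic matrix in time $C$ exactly when every row and column sum is at most $r_pC$.

### B. Problem Formulation

The input is an $N\times N$ demand matrix. Each positive entry $d_e$ is a flow, and $e\ni v$ means that flow $e$ uses port $v$. A flow may be divided between the switches. The objective is to minimize the time by which all data is delivered. We choose units so that $\delta=r_c=1$, and put $r=r_p/r_c$.

| Symbol | Meaning |
|---|---|
| $C^*$ | optimal CCT |
| $B$, $\beta$ | value of program (1), and $\max\{B,1\}$ |
| $p_e$ | length of task $e$ |
| $L$, $L'$ | upper bounds on the port loads |
| $T$, $\eta$ | integer accuracy parameter, and $1/T$ |
| $\lambda_e$, $y_e$ | weight of $e$, and its probability in a random matching |
| $f(v)$ | probability that port $v$ is unmatched |

**Port bound.** Let $B$ be the least number for which there are EPS amounts $0\le z_e\le d_e$ with

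$$\sum_{e\ni v}z_e\le rB,\qquad \sum_{e\ni v}\Big(1-\frac{z_e}{d_e}\Big)(d_e+1)\le B\qquad\text{for every port }v. \tag{1}$$

For $r=0$, this is the usual bound $\max_v\sum_{e\ni v}(d_e+1)$.

**Task systems.** We describe the work of the OCS by a bipartite multigraph on the ports. Its $m$ edges are *tasks*, with lengths $p_e>0$. The *load* of a port is the total length of its tasks, and the load of the system is the largest port load.

A *run* of duration $s$ occupies both ports of a task and reduces its length $p$ by

$$g(p,s)=\begin{cases}p,& s\ge p,\\ \max\{s-1,0\},& s<p.\end{cases}$$

The remaining length $p-g(p,s)$ is nondecreasing in $p$. Hence several runs of a task gain at least as much as any one of them would alone. We use two kinds of system.

- In a *flow system*, all lengths exceed 1. A flow with $d$ units of circuit data is a task of length $d+1$, and a run is a circuit. Unfinished tasks always keep length above 1.
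- In a *non-preemptive system*, the longest task initially has length 1. An incomplete run gains nothing and can be deleted. This is an open shop, with parallel operations allowed, measured in units of $p_{\max}$.

## III. The Algorithm

### A. Greedy Schedules and Random Matchings

The *greedy* schedule starts a task whenever both its ports are idle, and runs it to completion. While a task $e$ waits, one of its ports is busy with another task. So in a system of load $L$, task $e$ finishes by time $2L-p_e$. This is the bound used in [5], [7].

Our algorithm instead keeps each port available for a small fraction of the time. Given weights $\lambda_e>0$ on a multigraph $G$, let

$$\nu(M)=\frac1{Z(G)}\prod_{e\in M}\lambda_e$$

be a distribution on all matchings $M$, where $Z(G)$ is the normalizing sum. Write $y_e=\nu(e\in M)$, and let $f(v)=f_G(v)=Z(G-v)/Z(G)$ be the probability that $v$ is unmatched.

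Jerrum and Sinclair [19] show that $\nu$ can be sampled within total variation distance $\epsilon$ in time polynomial in the input size, $\max_e\lambda_e$ and $\log(1/\epsilon)$. Parallel edges are handled by adding their weights. Conditioning on the status of some edges gives a distribution of the same form on a subgraph, so it can be sampled too.

### B. Approximation Algorithm

The algorithm has four operations: *Splitting*, *Cutting*, *Weighting* and *Contending*. It computes the schedule offline, in phases that each halve the load.

**Algorithm 1: Coflow scheduling in a not-all-stop hybrid switch**

1. Apply *Splitting*. Let $L$ be the load of the flow system left for the OCS.
2. Put $\Lambda=2\ln(11NL)$ and $T=\lfloor\min\{(L/2)^{1/3},(L/\Lambda)^{1/2}\}\rfloor$. If $T<512$, finish greedily and stop.
3. Put $\eta=1/T$, apply *Cutting*, and set $L'=(1+4\eta)L$.
4. While $L'>L/2$:
   - Apply *Weighting* with load bound $L'$.
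   - Append one round of *Contending*, and update the lengths.
   - Decrease $L'$ by $T-128$. If a load now exceeds $L'$, discard this phase and repeat it.
5. Set $L=L'$ and return to step 2.

*1) Splitting.* If $r=0$, all data goes to the OCS. Otherwise solve (1), and put $b=r\sqrt\beta$ and $c_e=\min\{b,d_e\}$. Round every $z_e<c_e$ to $0$ or $c_e$, as specified in Lemma 1. Send the resulting amounts through the EPS.

*2) Cutting.* While a task has length $p>T$, replace it by parallel tasks of lengths $T$ and $p-T+1$. This divides its data at the price of one setup. Loads grow by a factor of at most $1+1/(T-1)\le1+2\eta$.

*3) Weighting.* Given a load bound $L$, put $w_e=p_e/L$ and $x_e=(1-2\eta)w_e$. Start with $\lambda_e=w_e$. Repeatedly estimate every $y_e$ to within $\eta w_e/8$ by sampling, and change one weight by one of these rules:

- If the estimate exceeds $x_e+\eta w_e/2$, divide $\lambda_e$ by $1+\eta/8$.
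- If the estimate is below $x_e-\eta w_e/2$, multiply $\lambda_e$ by $1+\eta/8$, provided the result is at most $w_e/\eta^2$.

Stop when neither rule applies.

*4) Contending.* Let $q$ be an integer such that all lengths are at least $1/q$. For flow systems, $q=1$. A round lasts time $T$ and consists of *ticks* of duration $h=1/(qT)$. Put

$$k_e=\lceil p_e/h\rceil\ge T,\qquad a_e=\lambda_e/k_e.$$

Each task has an *age* in $\{0,\dots,k_e\}$ and is *active* when its age is positive. A port is *free* if it has no active task. Initially the active tasks are a sample from $\nu$, with independent uniform ages in $\{1,\dots,k_e\}$.

Color the tasks properly with as many colors as the maximum degree, by König's theorem. At the start of each tick, the tasks take turns in order of color. At its turn, task $e$ tosses an independent coin with heads probability $a_e/(1+a_e)$ and acts as follows.

- If its age is in $\{1,\dots,k_e-1\}$, the age increases by one.
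- Otherwise its age is set to 0. If both its ports are then free and the coin shows heads, its age becomes 1.

The tasks active after the last turn hold their ports for that tick. Each maximal sequence of ticks in which a task has consecutive positive ages is one run. The simulation does not remove finished tasks. In the actual schedule, a run is left idle once its task is finished.

## IV. Theoretical Analysis

All implicit constants are absolute. We analyze exact samples from $\nu$. An attempt at a phase uses polynomially many samples and estimates, so their errors can be made to change its success probability by at most $1/10$. We abandon attempts that exceed their time bound, check the resulting loads, and repeat failed attempts. Thus the guarantees always hold, and only the running time is random.

### A. Dividing the Traffic

**Lemma 1.** *We have $B\le C^*$. After Splitting, the EPS needs time at most $\beta+4\sqrt\beta$, and the OCS has load at most $\beta+5\sqrt\beta+8$.*

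*Proof.* Let $z$ be the EPS amounts of any schedule. A flow with $z_e<d_e$ occupies its circuit ports for at least $d_e-z_e+1\ge(1-z_e/d_e)(d_e+1)$. Hence $B\le C^*$. The rest is immediate if $r=0$, so let $r>0$.

For each amount to be rounded, write $z_e=c_e\xi_e$ with $\xi_e\in[0,1]$. Give each port two linear forms in $\xi$, with coefficients $c_e/b$ and $c_e/d_e$. The coefficients of each variable sum to at most 4.

We round as Beck and Fiala do [20]. The forms whose coefficients on fractional variables sum to more than 4 are fewer than those variables. Keeping these forms fixed, we can therefore move until another variable becomes integral. Repeating this changes each form by at most 4.

At each port, $\sum z_e$ thus changes by at most $4b$, and $\sum z_e/d_e$ by at most 4. The EPS carries at most $r\beta+4b$ there, as required. The circuit load is

$$\sum_{e\ni v}\Big(1-\frac{z_e}{d_e}\Big)(d_e+1)+\sum_{e\ni v:\ 0<z_e<d_e}\frac{z_e}{d_e}.$$

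The first sum is at most $\beta+4b+4$. Every flow in the second has $z_e\ge b$, so there are at most $\sqrt\beta+4$ of them. Finally, $b\le\sqrt\beta$. ∎

### B. Scheduling the Circuits

**Lemma 2.** *Let $\eta\le1/10$, and let all loads be at most $L$. If its estimates are accurate, Weighting stops after $O(m/(\eta^2\min_e w_e))$ steps, with*

$$\lambda_e\le\frac{p_e}{\eta^2L},\qquad (1-3\eta)\frac{p_e}{L}\le y_e\le(1-\eta)\frac{p_e}{L}.$$

*In particular, $f(v)\le4\eta$ at every port of load at least $(1-\eta)L$.*

*Proof.* We first recall an inequality of Heilmann and Lieb [21]: for ports $u,v$ on opposite sides,

$$Z(G-u)\,Z(G-v)\le Z(G-u-v)\,Z(G).$$

To see it, take a matching $M_1$ missing $u$ and a matching $M_2$ missing $v$. The component of $v$ in their union is a path, possibly trivial. If it contained $u$, it would end there with an edge of $M_2$ and have even length, which bipartiteness forbids. Exchanging the matchings along this path is a weight-preserving injection into the pairs whose first matching misses both ports. For a task $e=uv$, it follows that

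$$y_e=\lambda_e\frac{Z(G-u-v)}{Z(G)}\ge\lambda_ef(u)f(v). \tag{2}$$

For termination, consider $\Phi=\sum_ex_e\ln\lambda_e-\ln Z(G)$. Since $G$ is bipartite, $x$ is a convex combination of matchings, so $\Phi\le0$. Initially $\Phi\ge\sum_e(x_e\ln w_e-w_e)\ge-2m$.

A step changes some $\ln\lambda_e$ by $\sigma$, where $\eta/9\le|\sigma|\le\eta/8$. The sign of $\sigma$ is that of $x_e-y_e$, and $|x_e-y_e|\ge3\eta w_e/8$. Using $y_e\le w_e+|x_e-y_e|$, the increase in $\Phi$ is

$$\sigma x_e-\ln\big(1+y_e(\mathrm e^{\sigma}-1)\big)\ \ge\ \sigma(x_e-y_e)-\sigma^2y_e\ =\ \Omega(\eta^2w_e).$$

This bounds the number of steps.

At termination, the first rule gives $y_e\le(1-\eta)w_e$ for all $e$. Hence $f(v)\ge\eta$ at every port. If the cap on $\lambda_e$ blocked the second rule, (2) would give $y_e>w_e/(1+\eta/8)>(1-\eta)w_e$, a contradiction. So every estimate is at least $x_e-\eta w_e/2$, and $y_e\ge(1-3\eta)w_e$. The last claim follows from $f(v)=1-\sum_{e\ni v}y_e$. ∎

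The next lemma says that a heavily loaded port loses only constant expected time in a round, however many tasks it serves.

**Lemma 3.** *Let $L\ge T^3$, let all lengths lie in $[1/q,T]$, and let $\lambda_e\le T^2p_e/L$ for all $e$. Suppose that port $v$ has $f(v)\le8/T$ and $y_e\le8p_e/L$ for every $e\ni v$. Fix a set $U$ of tasks at $v$ of total length at most $3L/T$. For one round of Contending, define the loss*

$$X=T-\sum_e g(p_e,s_e),$$

*where $e$ ranges over the tasks at $v$ outside $U$ that have a run, and $s_e$ is the duration of the first run of $e$. Then $0\le X\le T$ and $\mathbb EX\le62$.*

*Proof.* The initial ages have distribution $\pi\propto\prod_{e\text{ active}}a_e$, on the states whose active tasks form a matching. We claim that every turn preserves $\pi$.

Fix the ages of all tasks except $e$. If one of them occupies a port of $e$, the age of $e$ remains 0. Otherwise age 0 has weight 1 and each positive age has weight $a_e$. The turn shifts ages $1,\dots,k_e-1$ up by one. It divides the combined weight $1+a_e$ of ages $0$ and $k_e$ into weight 1 at age 0 and weight $a_e$ at age 1. This proves the claim.

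A run gains at most its duration, so $0\le X\le T$. The loss has four sources.

*Free time.* Its expectation is $Tf(v)\le8$.

*Runs of tasks in $U$.* Their expected duration is $T\sum_{e\in U}y_e\le24$.

*First runs.* At most two runs at $v$ are truncated by the ends of the round, and each loses at most 1. Any other first run lasts $k_e$ ticks and loses less than one tick. As $k_e\ge T$, these lose at most 1 together. The total is at most 3.

*Repeated runs.* Let $W_i$ be the set of tasks at $v$ that have a run in ticks $1,\dots,i$. Tasks with an untruncated run have total length at most $T$, and there are at most two others. Therefore, on every trajectory,

$$\sum_{e\in W_i}p_e\le3T,\qquad\text{and so}\qquad\sum_{e\in W_i}\lambda_e\le\frac{3T^3}{L}\le3. \tag{3}$$

Let $A_i$ be the event that, in tick $i$, port $v$ is free or its active task $e$ has age $k_e$. By stationarity,

$$\Pr(A_i)=f(v)+\sum_{e\ni v}\frac{y_e}{k_e}\le\frac9T.$$

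A repeated run of $e$ can start in tick $i+1$ only if $A_i$ holds, $e\in W_i$, and the next coin of $e$ shows heads. That coin is independent of the past and has heads probability at most $a_e$. The run lasts at most $k_eh$. Since $a_ek_e=\lambda_e$, the expected duration of all repeated runs is at most

$$\sum_i h\,\mathbb E\Big[\mathbf 1_{A_i}\sum_{e\in W_i}\lambda_e\Big]\le T\cdot\frac9T\cdot3=27.$$

Adding the four terms gives 62. ∎

Call a port *critical* for a load bound $L'$ if its load is at least $(1-\eta)L'$.

**Lemma 4.** *Let $\eta\le1/512$, $t\ge1$, $L\ge1$ and $\eta L/t\ge\Lambda=2\ln(11NL)$. Let all loads initially be at most $(1+2\eta)L$. Suppose that, whenever $L'\in[L/2,2L]$ bounds the current loads, we can draw a round of duration $t$ that lowers the load of each critical port by at least $t-X$, where $0\le X\le t$ and $\mathbb EX\le64\eta t$.*

*Put $L_j=(1+4\eta)L-jt(1-128\eta)$, and let $J$ be the first index with $L_J\le L/2$. Then $Jt\le L-L_J+132\eta L$. Moreover, if round $j$ is drawn with the bound $L_{j-1}$, then with probability at least $1/2$ all loads are at most $L_j$ after round $j$, for every $j\le J$.*

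*Proof.* We have $\frac34(J-1)t\le(\frac12+4\eta)L$ and $t\le\eta L$, so $Jt\le L$. Thus $Jt=L_0-L_J+128\eta Jt\le L-L_J+132\eta L$.

Stop the process at the first violation. Fix a port $v$, and let $X_k$ be its loss in round $k$. Take $X_k=0$ if $v$ is not critical before that round or the process has stopped. Conditional on the past, convexity gives

$$\mathbb E\exp(X_k/t)\le1+64(\mathrm e-1)\eta\le\exp(128\eta).$$

Suppose the first violation occurs at $v$ after round $j$. No port is critical initially, so there is a last $i<j$ such that $v$ is not critical after $i$ rounds. Its load is then below $L_i-\eta L/2$. In the next round, its load minus the bound rises by at most $t$. In each later round $k$, this difference rises by at most $X_k-128\eta t$. Hence

$$\sum_{k=i+2}^{j}\Big(\frac{X_k}{t}-128\eta\Big)>\frac{\eta L}{2t}-1\ge\frac\Lambda2-1.$$

For fixed $v$ and $i$, the exponentials of these partial sums form a supermartingale. By the maximal inequality, the probability that some $j$ satisfies the display is at most $\mathrm e^{1-\Lambda/2}$. There are at most $2NL$ pairs $(v,i)$, so the failure probability is at most $2\mathrm e/11<1/2$. ∎

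**Theorem 1.** *Every flow system and every non-preemptive system of load $L$ has a schedule of length*

$$L+O\big(L^{2/3}+\sqrt{L\log2N}\big).$$

*It can be found in expected time polynomial in the input size and $L$. For non-preemptive systems, $L\le m$.*

*Proof.* In a non-preemptive system, first raise all lengths below $1/q$ to $1/q$, where $q$ is the least power of two with $q\ge m$. This adds at most 1 to the load.

Run steps 2–5 of Algorithm 1. Each round has $L'\ge L/2\ge T^3$. Lemmas 2 and 3, applied with the bound $L'$ and $U=\emptyset$, give the hypothesis of Lemma 4 with $t=T$. The duration of a phase therefore exceeds the decrease in the load bound by

$$O(L/T)=O\big(L^{2/3}+\sqrt{L\log2N}\big).$$

The bound at least halves in each phase, so these terms form a geometric sum. When $T<512$, the remaining bound satisfies $L=O(\log2N)$. The greedy schedule then exceeds it by at most $L=O(\sqrt{L\log2N})$. ∎

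### C. Removing the Dependence on the Number of Ports

The term involving $N$ comes from a union bound. For flow systems, we replace it by local resampling, following the pattern of [17], [18]. In a phase with load bound $L$, use

$$T=\lfloor(L/\ln2L)^{1/6}\rfloor,\qquad K=\lfloor L/(2T^2)\rfloor,\qquad R=6T^3,$$

and assume $T\ge512$. Apply Cutting at the start of the phase.

An *epoch* starts from a load bound $L'\in[L/2,2L]$. It applies Weighting once and draws $K$ independent rounds with the same lengths and weights. Its random variables are the initial ages and the coins of all rounds. Let $\mu$ be their joint distribution.

An *influence walk* in a round is a walk in the task multigraph whose successive tasks toss heads at successively later turns. A round is *exceptional for $v$* if an influence walk of $R$ steps ends at $v$.

For a critical port $v$, let $X_i=T$ if round $i$ is exceptional for $v$. Otherwise let $X_i$ be the loss of Lemma 3, where $U$ consists of the tasks at $v$ that had runs in earlier nonexceptional rounds. By (3), their total length is at most $3TK\le3L'/T$. No task is credited twice, so the epoch lowers the load of $v$ by at least $\sum_i(T-X_i)$. Define the bad event

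$$\mathcal B_v=\Big\{\sum_{i=1}^KX_i>256K\Big\}.$$

Let $F_v$ be the set of tasks with a port within distance $R$ of $v$.

**Lemma 5.** *The event $\mathcal B_v$ depends only on the variables of tasks in $F_v$. Given any feasible values of all other variables, its probability is at most $\exp(-128K/T)$.*

*Proof.* The *state* of a port is its active task together with that task's age, or "free". At a turn showing tails, the new state of each port depends only on its own old state. At a turn showing heads, it can also depend on the other port of the task. Tracing dependencies backward therefore follows influence walks.

In a nonexceptional round, the trajectory of $v$ is thus determined by the initial states of ports within distance $R-1$ and the coins of their tasks. The same coins determine whether the round is exceptional. This proves the first claim.

Lengths exceed 1, so there are at most $L'$ colors. There are $T^2$ ticks, and each coin has heads probability at most $a_e\le T/L'$. An influence walk ending at $v$ is determined by its increasing sequence of (tick, color) pairs. So a round is exceptional with probability at most

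$$\binom{T^2\lfloor L'\rfloor}{R}\Big(\frac{T}{L'}\Big)^R\le\Big(\frac{\mathrm eT^3}{R}\Big)^R\le2^{-R}.$$

Now fix the variables outside $F_v$. The rounds remain independent. In one round, let $H$ consist of the tasks in $F_v$ that share no port with an initially active task outside $F_v$. The initial ages on $H$ have the stationary distribution for $H$. The graphs $H$ and $G$ have the same tasks at every port within distance $R-1$ of $v$. Unless the round is exceptional, $v$ therefore has the same trajectory as when Contending is run on $H$ alone.

To apply Lemma 3 to $H$, we use the standard correlation-decay recursion [22]:

$$f_G(v)=\Big(1+\sum_{e=vu}\lambda_ef_{G-v}(u)\Big)^{-1}.$$

The weights at any port sum to at most $T^2$. Hence every such probability lies in $[1/(1+T^2),1]$. In logarithmic coordinates, the recursion is Lipschitz in the maximum norm with constant $T^2/(1+T^2)$. Unfolding it $R-1$ times bounds both $|\ln(f_H(v)/f_G(v))|$ and $|\ln(f_{H-v}(u)/f_{G-v}(u))|$, for every neighbor $u$ of $v$, by

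$$\Big(\frac{T^2}{1+T^2}\Big)^{R-1}\ln(1+T^2)\le\ln2.$$

Since $y_e=\lambda_ef_G(v)f_{G-v}(u)$, Lemma 2 shows that $f(v)\le8/T$ and $y_e\le4p_e/L'$ for $e\ni v$ hold in $H$.

Lemma 3 now gives $\mathbb E[X_i\mid\text{earlier rounds}]\le62+T2^{-R}\le64$. As in Lemma 4, $\mathbb E\exp(\sum_iX_i/T)\le\exp(128K/T)$. Markov's inequality gives the second claim. ∎

**Theorem 2.** *Every flow system of load $L$ has a schedule of length $L+O(L^{5/6}\log^{1/6}2L)$, whatever the number of ports. It can be found in expected time polynomial in the input size and $L$.*

*Proof.* We first find an epoch with no bad event. Let $\Gamma(v)$ be the set of critical ports within distance $2R+1$ of $v$. Changing the variables of $F_v$ can affect $\mathcal B_u$ only if $u\in\Gamma(v)$. Degrees are at most $2L$, so $|\Gamma(v)|\le D:=(2L)^{2R+2}$. Since $K/T\ge L/(4T^3)\ge\frac14T^3\ln2L$,

$$\epsilon:=\exp(-128K/T)\le(2L)^{-32T^3}\le\frac1{8D}.$$

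We use Moser's recursive procedure [23]. The call Fix$(v)$ resamples the variables of $F_v$ from $\mu$, conditional on all the others. Then, while some $u\in\Gamma(v)$ is bad, it calls Fix$(u)$ for the least such $u$. Start from a sample of $\mu$, go through the critical ports in order, and call Fix at each one that is currently bad.

When a call returns, every event that it could have affected is false. Indeed, the last resampling able to affect that event belongs to a call that checked it before returning. Thus termination leaves no bad event.

Fix a sequence $v_1,\dots,v_s$. We claim that the probability of making the first $s$ resamplings at these ports and reaching a given assignment $\omega$ is at most $\epsilon^s\mu(\omega)$. This holds for $s=0$. Restricting $\mu$ to $\mathcal B_v$ and then resampling $F_v$ gives $\omega$ the mass

$$\mu(\omega)\,\mu\big(\mathcal B_v\mid\text{values of }\omega\text{ outside }F_v\big)\le\epsilon\,\mu(\omega)$$

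by Lemma 5. The claim follows by induction.

The first $s$ calls form an ordered forest. There are at most $2^{2N}$ choices of root labels, $4^s$ shapes, and $D^s$ choices of the other labels. So at least $s$ resamplings occur with probability at most $4^N(4D\epsilon)^s\le4^N2^{-s}$. Hence $O(N)$ resamplings suffice in expectation.

After such an epoch, each critical port has load at most $L'-K(T-256)$. Every other port already had load below $L'-L'/T\le L'-KT$. We may therefore lower $L'$ by $K(T-256)$ at a cost of time $KT$.

Starting from $L'=(1+2\eta)L$, we reach $L'\le L/2$ in $O(T)$ epochs. The duration of the phase exceeds the decrease in the load bound by $O(L/T)$. Sum these terms over the phases, and finish greedily once $T<512$, when the remaining load is $O(1)$. ∎

### D. The Hybrid Switch

**Theorem 3.** *Consider a single coflow in a not-all-stop hybrid switch with direct routing and $0\le r_p\le r_c$. In the original time units, put $\beta=\max\{B/\delta,1\}$. A randomized algorithm with expected polynomial running time always returns a schedule with*

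$$\frac{\mathrm{CCT}}{\delta}\le\beta+O\Big(\min\big\{\beta^{2/3}+\sqrt{\beta\log2N},\ \ \beta^{5/6}\log^{1/6}2\beta\big\}\Big).$$

*Its approximation ratio is bounded by an absolute constant and tends to 1 as $C^*/\delta\to\infty$, uniformly over all inputs. If $r_p=0$, then also $\mathrm{CCT}\le(2-c)B$ for an absolute constant $c>0$.*

*Proof.* Normalize $\delta=1$. By Lemma 1, the EPS finishes by time $\beta+O(\sqrt\beta)$, and the OCS has load $L\le\beta+O(\sqrt\beta)$.

If $L>N^4$, pad the circuit data to a matrix with equal row and column sums, and decompose it into at most $N^2$ matchings. With their setups, these take time at most $L+N^2\le L+\sqrt L$. Otherwise $L$ is polynomially bounded, and we take the better schedule from Theorems 1 and 2. This proves the displayed bound.

We also try the schedule that uses only the EPS, if $r_p>0$, and the greedy schedule that uses only the OCS. We return the best. If $C^*\le1$, no circuit can transmit before time $C^*$, so the EPS schedule is optimal. Otherwise $\beta\le C^*$, and the ratio is $1+O((\log(2C^*)/C^*)^{1/6})$.

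Finally, let $r_p=0$. There is an absolute constant $B_0\ge2$ such that the displayed bound is at most $3B/2$ whenever $B\ge B_0$. For $B<B_0$, the greedy schedule takes at most $2B-1\le(2-1/B_0)B$. Take $c=1/B_0$. ∎

### E. Power-of-Two Lengths

When the lengths divide one another, rounds can end without truncating any run. This gives a smaller exponent.

**Theorem 4.** *A non-preemptive system of load $L$ with lengths in $\{1,\frac12,\frac14,\dots\}$ can be scheduled in time $L+O(\sqrt L+\log2N\cdot\log2L)$. The schedule can be found in expected polynomial time.*

*Proof.* Raise the smallest lengths to $1/q$ as in Theorem 1. In a phase, take $T=\lfloor\min\{\sqrt{L/2},L/\Lambda\}\rfloor$ and $\eta=1/T$. For $L'\ge L/2$, Lemma 2 gives $\lambda_e\le p_e$, and $f(v)\le4\eta$ at critical ports.

Use rounds of duration 1, defined as follows. At time 0, sample a matching from $\nu$. At each later multiple $s$ of $1/q$, jointly resample the tasks whose lengths divide $s$, from $\nu$ conditional on the other tasks. Each selected task runs for its full length. The matching $M(t)$ has distribution $\nu$ at every time $t$.

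Fix a time $t$ and a task $e$ at a critical port $v$. Let $s\le t$ be the last multiple of $p_e$. Every resampling in $(s,t]$ involves only tasks that were resampled at $s$. Given the history $\mathcal H$ before $s$, the law of $M(t)$ is therefore $\nu$ conditioned on the tasks not resampled at $s$. Deleting $e$ from a matching shows that

$$\Pr(e\in M(t)\mid\mathcal H)\le\lambda_e\Pr(v\text{ is free at }t\mid\mathcal H).$$

Multiply by the indicator that $e$ ran before $s$, take expectations, and sum over $e\ni v$. The tasks that run at $v$ in a round have total length at most 1, and hence total weight at most 1. So $v$ is in a repeated run at time $t$ with probability at most $f(v)$.

The expected loss is thus at most $2f(v)\le8\eta$. Lemma 4, with rounds of duration 1, bounds the excess duration of a phase by $O(\sqrt L+\Lambda)$. Sum over the $O(\log2L)$ phases. Once $T<512$, the load is $O(\log2N)$ and we finish greedily. ∎

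## V. Worst-Case Evaluations

We now show that the additive terms must grow polynomially with the load.

### A. Instances

Take ingress ports $u_1,\dots,u_n$ and egress ports $v_1,\dots,v_n$, called *outer* ports. Add egress ports $u'_1,\dots,u'_{n-1}$ and ingress ports $v'_1,\dots,v'_{n-1}$, called *inner* ports. Let $S\subseteq[n]^2$ have $\sigma$ elements in every row and column. Assign amounts as follows:

- $\rho(n-i)/n$ to $u_iu'_i$ and to $v_iv'_i$, for $i<n$;
- $\rho i/n$ to $u_{i+1}u'_i$ and to $v_{i+1}v'_i$, for $i<n$;
- $\rho/(n\sigma)$ to each *cross edge* $u_iv_j$ with $(i,j)\in S$.

Then $N=2n-1$, and every port has total amount $\rho$.

A perfect matching contains exactly one cross edge $u_iv_j$, and this edge determines it. Indeed, $u'_k$ is matched to $u_k$ for $k<i$ and to $u_{k+1}$ for $k\ge i$, and likewise on the other side. The matchings for $(i,j)$ and $(i',j')$ therefore differ at $|i-i'|+|j-j'|$ inner ports.

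### B. Lower Bounds

**Theorem 5.** *Each of the following exists for arbitrarily large $L$, with $N=O(\sqrt L)$.*

*(a) A coflow with $\delta=1$, $r_p=0$, $B=L$ and $C^*\ge L+\Omega(\sqrt L)$.*

*(b) A non-preemptive system of load $L$, with parallel tasks and only the lengths $1$ and $1/16$, in which every schedule is longer than $L+\sqrt L/64$.*

*Proof.* Call a moment *perfect* if the edges transmitting at that moment form a perfect matching. We may assume that each edge transmits for exactly its amount. In a horizon of length $\rho+\gamma$, each ingress then fails to transmit for time $\gamma$. So the perfect moments have measure at least $\rho-2n\gamma$.

(a) For an integer $\sigma\ge2$, take

$$n=257\sigma,\qquad \rho=12n\sigma,\qquad S=\{(i,j):j\equiv16i\pmod{257}\}.$$

The difference $(x,y)$ of two distinct points of $S$ satisfies $x^2+y^2\equiv0\pmod{257}$, so $|x|+|y|\ge17$. Use the amounts as demands. Then $L=\rho+\sigma+2\le\rho+2\sigma$.

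Suppose a schedule finishes by $\rho+3\sigma$. Its perfect moments have measure at least $\rho/2$, so at least $n\sigma/2$ different cross edges appear in them. Choose one perfect moment for each such edge.

Between consecutive chosen moments, at least 17 inner ports change partner. The inner ports therefore perform at least $17(n\sigma/2-1)\ge8n\sigma$ setups. One of them performs at least $4\sigma$, so it is occupied for at least $\rho+4\sigma$, a contradiction. Hence $C^*\ge L+\sigma$, while $L=\Theta(\sigma^2)$.

(b) For an integer $b\ge5$, take $n=16b$, $S=[n]^2$ and $L=\rho=16b^2$. Each cross edge is one task of length $1/16$. All other amounts are integers, and we divide them into unit tasks. Suppose a schedule finishes by $\rho+\gamma$, where $\gamma=b/16=\sqrt L/64$.

A *gap* of an outer port is a maximal interval in which it runs no unit task. The gaps of each outer port have total length $b+\gamma$.

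Fix an outer port $u$ and an adjacent inner port $w$. The tasks on $uw$ divide the rest of the horizon into *periods*. In a period between two such tasks, the gap time of $u$ and the idle time of $w$ differ by an integer, because both ports otherwise run whole unit tasks.

Call such a period *light* if its gap time is below 1. In a light period, the gap time of $u$ is at most the idle time of $w$. Light periods therefore contain gap time at most $\gamma$ in total. There are at most $b+\gamma+2$ other periods, counting the first and the last.

Call a gap *minor* if it lies in a light period, and *major* otherwise. The minor gaps of $u$ have total length at most $2\gamma$. A major gap is an intersection of non-light periods, one for each of the at most two inner neighbors of $u$. Two families of $k$ disjoint intervals have at most $2k$ nonempty pairwise intersections. So $u$ has at most $2(b+\gamma+2)\le3b$ major gaps, and there are at most $6nb=6\rho$ major gaps in all.

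Call a perfect moment *good* if it lies in no minor gap. Good moments have measure at least $\rho-2n\gamma-4n\gamma=10b^2$. Thus at least $160b^2=10\rho$ different cross tasks appear in them.

At a good moment, exactly one $u_i$ and one $v_j$ are in gaps. Both gaps are major, and they determine the cross task. Gaps are intervals, so a gap that has been replaced at a later good moment never returns. Hence at most $6\rho$ pairs of gaps appear, a contradiction. ∎

Theorems 4 and 5(b) together give a worst-case additive term of $\Theta(\sqrt L)$ for non-preemptive systems with power-of-two lengths and parallel tasks, when $N$ is polynomial in $L$.

### C. The All-Stop Model

The not-all-stop assumption is necessary for Theorem 3. Let $r_p=0$. Give one pair of ports a flow of size $k$, and give another ingress $k$ flows of size $1/k$ to $k$ further egress ports. Then $B=k+1$. An all-stop schedule needs at least $k$ reconfigurations, and the large flow cannot transmit during them. Its length is therefore at least $2k$.

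## VI. Conclusions

For one coflow in a not-all-stop hybrid switch with direct routing and $r_p\le r_c$, the per-port program (1) gives the optimal completion time up to a lower-order term. This holds for any number of ports and any mixture of flow sizes, and a schedule attaining it can be found in expected polynomial time.

The results are asymptotic. The constants are large, and we make no claim about performance at practical sizes. We also leave open the exact order of the additive term for general lengths: for polynomially many ports, its exponent lies between $1/2$ and $2/3$.
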